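\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Loss}{\mathcal R}
\newcommand{\im}{{\rm i}}

\begin{document}
\title[Resampled random Fourier features]{A short convergence proof for
resampled random Fourier features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The error bound for random Fourier features is smallest when the frequencies
are drawn in proportion to the moduli of the unknown Fourier coefficients.
Huang, Kammonen, Pandey, Sandberg, von Schwerin, Szepessy and Tempone showed
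that resampling from computed amplitudes attains this bound as the number of
nodes grows. This note gives a short proof of their theorem, based on weighting
all new frequencies by one mixture distribution. The method and its parameters
are unchanged. The proof doubles the order of the relative remainder and needs
no lower bound on the Fourier coefficients.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction to resampled Fourier features}

Training a neural network is in general a non-convex problem. Random Fourier
features \cite{RR} make it convex: the frequencies of a network
$\sum_{k=1}^K\hat\beta_ke^{\im\nu_k\cdot x}$ are drawn at random and only the
amplitudes are fitted. The accuracy then depends on the frequency distribution,
and a good distribution depends on the function to be learned. A natural remedy
is to fit once and draw new frequencies according to the computed amplitudes.
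The main result of Huang et al.\ \cite[Theorem 4.5]{H} is that one such step
gives, asymptotically, the optimal constant in the Monte Carlo error bound.

The purpose of this note is to prove that result by a simpler argument. It rests
on two observations:
\begin{enumerate}
\item the new frequencies come from two distributions, but they can be given
{\it one common weight}, so the target function need not be split;
\item the cut amplitudes satisfy {\it two inequalities for every outcome} of the
first fit, so no exceptional event has to be treated.
\end{enumerate}

\subsection{The least squares problem}
Let $\mathbb T^d=[-L,L]^d$ be the periodic cell and let
$\Lambda=\{\omega_n=\frac\pi Ln: n\in\mathbb Z^d\}$. The target function is
\[
f(x)=\sum_{n\in\mathbb Z^d}\hat f(\omega_n)e^{\im\omega_n\cdot x},
\qquad a_n:=|\hat f(\omega_n)|,\qquad A:=\sum_{n\in\mathbb Z^d}a_n\in(0,\infty).
\]
As in \cite[Theorem 4.5]{H}, the amount of data is infinite, and $\E_x$ denotes
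integration against the probability density $\rho$ of the data on $\mathbb T^d$.
For a fixed Tikhonov parameter $\lambda>0$ and frequencies $\nu\in\Lambda^K$,
the minimal loss is
\begin{equation}\label{loss}
\Loss(\nu):=\min_{\hat v\in\mathbb C^K}\Big(
\E_x\big[|\sum_{k=1}^K\hat v_ke^{\im\nu_k\cdot x}-f(x)|^2\big]
+\lambda\sum_{k=1}^K|\hat v_k|^2\Big).
\end{equation}
Write $\E$ for the expectation over all frequencies. Independent samples from a
distribution $p$ on $\Lambda$ give $\E[\Loss(\nu)]\le(1+\lambda)C_p/K$ with the
rate constant $C_p=\sum_na_n^2/p(\omega_n)$, see Lemma~\ref{lem:mc}. By Cauchy's
inequality $C_p\ge A^2$, with equality for $p(\omega_n)=a_n/A$. The constant to
be reached is therefore $A^2$.

\subsection{The resampling step with cutoff}\label{sec:method}
The method of \cite[Section 4.3]{H} takes an initial distribution $p$, a cutoff
$\epsilon>0$ and a proportion $q\in(0,1)$. It divides the $K$ nodes into groups
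of sizes $\tilde K:=\lceil Kq\rceil$ and $\bar K:=K-\tilde K$.

{\it First fit.} Draw $\nu_1,\dots,\nu_K$ independently from $p$, and let
$\beta(x)=\sum_k\hat\beta_ke^{\im\nu_k\cdot x}$ be the network that attains
$\Loss(\nu)$. Its Fourier coefficients are
$\bar\beta_n:=\sum_{\{k:\,\nu_k=\omega_n\}}\hat\beta_k$.

{\it Cutoff.} Put
\[
t_n:=|\bar\beta_n|\,\mathbf 1_{|\bar\beta_n|\ge\epsilon},\qquad
T:=\sum_nt_n,\qquad \bar p(\omega_n):=\frac{t_n}T .
\]
If $T=0$, any distribution will do, say $\bar p=p$. Thus
$t_n=T\bar p(\omega_n)$ always.

{\it Second fit.} Given $\nu$, draw $\bar K$ frequencies from $\bar p$ and
$\tilde K$ from $p$, all independently. Collect them in
$\bar\omega\in\Lambda^K$, and let
$\alpha(x)=\sum_k\hat\alpha_ke^{\im\bar\omega_k\cdot x}$ be the network that
attains $\Loss(\bar\omega)$.

\subsection{Outline and earlier results}
Section~\ref{sec:mc} proves a Monte Carlo bound and Section~\ref{sec:main}
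proves the convergence theorem. These two sections are the whole proof, and they
use no result from \cite{H}. Section~\ref{sec:other} is a supplement on the
assumptions.

Monte Carlo bounds for shallow networks go back to Barron \cite{Barron}, who
used an argument of Maurey. The optimal frequency distribution, and the idea of
approximating it by computed amplitudes, appear in \cite{KKPSS} together with a
Metropolis sampler. Resampling from the amplitudes was introduced and tested in
\cite{KPST}.

The only earlier proof of the convergence theorem that we know is the one in
\cite{H}. It splits $f$ into two random parts, approximates each by its own
network, and joins the two errors by Young's inequality with a parameter that
has to be tuned. For the main part it estimates a product of two random sums,
one with computed amplitudes in the denominators, separately on the events that
the first fit is accurate and inaccurate. None of these operations is needed
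here. We keep from \cite{H} the elementary bounds \eqref{cauchy} on the first
fit and the use of Jensen's inequality for the small coefficients.

The common weight is borrowed from importance sampling, where it is the balance
heuristic of Veach and Guibas \cite{VG}. The samples from $p$ form a defensive
component in the sense of Hesterberg \cite{Hes} and of Owen and Zhou \cite{OZ}.
For numerical integration, Delyon and Portier \cite{DP} obtain the optimal
asymptotic variance with a vanishing defensive share. Closest in form to our
estimate \eqref{key} is \cite[Theorem 4.7]{AKW}, where the excess variance is
controlled by the defensive share plus the error of the learned density divided
by that share. What this note adds is the application of these weights to the
resampled network, together with the cutoff inequalities \eqref{two}.

\section{The generalization error for frequencies with different
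distributions}\label{sec:mc}

The usual Monte Carlo bound needs independent frequencies, but they do not have
to be identically distributed. Only the expected number of copies of each
frequency matters. Terms with $a_n=0$ are omitted from sums of quotients.

\begin{lemma}[Common weight]\label{lem:mc}
Let $\nu_1,\dots,\nu_K\in\Lambda$ be independent and put
$w(\omega):=\sum_{k=1}^K\mathbb P(\nu_k=\omega)$. If $w(\omega_n)>0$ whenever
$a_n>0$, then
\[
\E[\Loss(\nu)]\le(1+\lambda)\sum_n\frac{a_n^2}{w(\omega_n)} .
\]
\end{lemma}

\begin{proof}
Insert $\hat v_k:=\hat f(\nu_k)/w(\nu_k)$ in \eqref{loss}. By the definition of
$w$,
\[
\E\Big[\sum_k\hat v_ke^{\im\nu_k\cdot x}\Big]=f(x)
\qquad\text{and}\qquad
\sum_k\E[|\hat v_k|^2]=\sum_n\frac{a_n^2}{w(\omega_n)} .
\]
For each $x$ the mean square error is thus the variance of a sum of independent
terms, which is at most $\sum_k\E[|\hat v_k|^2]$. Integrate against $\rho$ and
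add the penalty.
\end{proof}

\section{The generalization error after resampling}\label{sec:main}

\subsection{Assumptions on the target function and the data}

\begin{assumption}[Decay]\label{as:decay}
There are $C>0$ and $\ell>d$ such that $a_n\le(C/|n|)^\ell$ for all $n\ne0$.
We write $s:=d/\ell\in(0,1)$.
\end{assumption}

\begin{assumption}[Data density]\label{as:rho}
The number $M:=(2L)^{-d}\big(\int_{\mathbb T^d}\rho^{-1}\,{\rm d}x\big)^{1/2}$
is finite.
\end{assumption}

\begin{remark}
Assumption~\ref{as:decay} is the upper half of the two-sided bound assumed in
\cite{H}. Assumption~\ref{as:rho} holds with $M=1$ for the uniform density, and
it holds for every density with a positive lower bound. The theorem in \cite{H}
states no condition on $\rho$, but its proof treats $\rho$ as uniform: in
\cite[(4.4)]{H} the bound for $\E_x[|\beta-f|^2]$ is used for the Lebesgue mean
of $|\beta-f|^2$. Assumption~\ref{as:rho} therefore includes the case proved
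there. Some condition is necessary, because the statement is false for arbitrary
$\rho$ by Proposition~\ref{prop:hole}.
\end{remark}

\subsection{The convergence theorem}

\begin{theorem}\label{thm}
Let Assumptions \ref{as:decay} and \ref{as:rho} hold, let $\lambda>0$, and let
the initial distribution satisfy
\begin{equation}\label{initial}
a_n\le C''p(\omega_n)\qquad\text{for all }n\in\mathbb Z^d .
\end{equation}
Choose $\epsilon$ and $q$ such that, for positive constants $c_1,C_1,c_2,C_2$,
\begin{equation}\label{param}
c_1\le\epsilon K^{\frac1{3-s}}\le C_1,\qquad
c_2\le qK^{\frac{1-s}{6-2s}}\le C_2 .
\end{equation}
Then, as $K\to\infty$, the network $\alpha$ of Section~\ref{sec:method}
satisfies
\begin{equation}\label{main}
\E\big[\E_x[|\alpha(x)-f(x)|^2]\big]\le\E[\Loss(\bar\omega)]
\le\frac{1+\lambda}K\,A^2\big(1+C''\mathcal O(q)\big).
\end{equation}
More precisely, \eqref{main} holds as soon as $\bar K\ge K/2$ and $C''q^2\le1$,
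with a constant in $\mathcal O$ that is independent of $K$, $p$ and $C''$.
\end{theorem}

Since $q<1$, this contains \cite[Theorem 4.5]{H}, where the remainder is
$C''\mathcal O(q^{1/2})$. The proof there likewise takes $K$ so large that
$C''q^2$ is small. The decay of $\hat f$ enters only through the next lemma.

\begin{lemma}[Truncated coefficients]\label{lem:tau}
The function $\tau(\theta):=\sum_n\min(a_n,\theta)$ is nondecreasing and concave
for $\theta>0$. Under Assumption~\ref{as:decay},
$\tau(\theta)=\mathcal O(\theta^{1-s})$ uniformly in $\theta>0$.
\end{lemma}

\begin{proof}
Each term is nondecreasing and concave. For $\theta\ge1$ use $\tau\le A$. For
$\theta<1$ and $N:=\theta^{-1/\ell}$ we have
\[
\tau(\theta)\le(3N)^d\theta+\sum_{|n|>N}(C/|n|)^\ell
=\mathcal O(N^{d-\ell})=\mathcal O(\theta^{1-s}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
The first inequality in \eqref{main} holds because the penalty is nonnegative.
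For the second we follow the three stages of the method and then insert the
parameters.

{\it Step 1. The first fit.} Lemma~\ref{lem:mc} with $w=Kp$ and \eqref{initial}
give
\[
\E[\Loss(\nu)]\le(1+\lambda)C''A/K=:\mathcal E .
\]
Both $\E_x[|\beta-f|^2]$ and $\lambda\sum_k|\hat\beta_k|^2$ are at most
$\Loss(\nu)$. Hence, by Cauchy's inequality,
\begin{equation}\label{cauchy}
\begin{split}
|\bar\beta_n-\hat f(\omega_n)|
&\le(2L)^{-d}\int_{\mathbb T^d}|\beta-f|\,{\rm d}x\le M\sqrt{\Loss(\nu)}=:h,\\
T&\le\sum_k|\hat\beta_k|\le\sqrt{K\Loss(\nu)/\lambda}.
\end{split}
\end{equation}
In particular $\E[h]\le M\sqrt{\mathcal E}$ and
$\E[hT]\le M\mathcal E\sqrt{K/\lambda}$.

{\it Step 2. The cutoff.} For every $n$,
\begin{equation}\label{two}
t_n\le a_n+\frac h\epsilon\,t_n
\qquad\text{and}\qquad
a_n\le t_n+\min(a_n,\epsilon+h).
\end{equation}
The first inequality holds because a nonzero $t_n$ satisfies
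$\epsilon\le t_n=|\bar\beta_n|\le a_n+h$. The second holds because
$a_n\le|\bar\beta_n|+h\le t_n+\epsilon+h$. Summing the first one over $n$ gives
$T\le A+hT/\epsilon$.

{\it Step 3. The second fit.} Given $\nu$, Lemma~\ref{lem:mc} applies to
$\bar\omega$ with the weight $w=\bar K\bar p+\tilde Kp$. Keeping one of these two
terms at a time, we get $t_n/w(\omega_n)\le T/\bar K$ and
$a_n/w(\omega_n)\le C''/\tilde K$ whenever $a_n>0$. Multiply the second
inequality in \eqref{two} by $a_n/w(\omega_n)$ and sum over $n$:
\begin{equation}\label{key}
\sum_n\frac{a_n^2}{w(\omega_n)}
\le\frac{AT}{\bar K}+\frac{C''}{\tilde K}\,\tau(\epsilon+h).
\end{equation}
Now insert $T\le A+hT/\epsilon$ and take the expectation over $\nu$. Step 1 and
Jensen's inequality for $\tau$ yield
\begin{equation}\label{explicit}
\frac{\E[\Loss(\bar\omega)]}{1+\lambda}
\le\frac{A^2}{\bar K}
+\frac{AM\mathcal E\sqrt{K/\lambda}}{\bar K\epsilon}
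+\frac{C''}{\tilde K}\,\tau\big(\epsilon+M\sqrt{\mathcal E}\big).
\end{equation}

{\it Step 4. The parameters.} By \eqref{param},
\[
K^{-1/2}\epsilon^{-1}=\mathcal O(q),\qquad \epsilon^{1-s}=\mathcal O(q^2),
\qquad K/\bar K=1+\tilde K/\bar K=1+\mathcal O(q).
\]
So the first term on the right of \eqref{explicit} is
$A^2(1+\mathcal O(q))/K$ and the second is $C''\mathcal O(q)/K$. Moreover
$\sqrt{\mathcal E}=\mathcal O(\sqrt{C''}q\epsilon)=\mathcal O(\epsilon)$, so by
Lemma~\ref{lem:tau} the third term is
$C''\mathcal O(\epsilon^{1-s})/(Kq)=C''\mathcal O(q)/K$. Summing \eqref{initial}
shows that $C''\ge A$, and \eqref{main} follows.
\end{proof}

\section{Other decay rates and other data densities}\label{sec:other}

This section examines the two assumptions. It is not needed for
Theorem~\ref{thm}.

\subsection{Arbitrary summable coefficients}
The bound \eqref{explicit} was derived without Assumption~\ref{as:decay} and
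without \eqref{param}. It therefore covers every absolutely convergent Fourier
series, whether the decay is isotropic or not.

\begin{corollary}
Fix $f$, $p$, $\rho$ and $\lambda>0$ such that $0<A<\infty$ and both
\eqref{initial} and Assumption~\ref{as:rho} hold. Let $\epsilon\to0$ and
$\epsilon\sqrt K\to\infty$ as $K\to\infty$, and take $q=\tau(\epsilon)^{1/2}$.
Then $q\to0$ and
\[
\E[\Loss(\bar\omega)]\le\frac{1+\lambda}K\,A^2
\big(1+\mathcal O(q+K^{-1/2}\epsilon^{-1})\big).
\]
\end{corollary}

\begin{proof}
Dominated convergence gives $\tau(\epsilon)\to0$. For large $K$ we have
$M\sqrt{\mathcal E}\le\epsilon$. Insert this and
$\tau(2\epsilon)\le2\tau(\epsilon)=2q^2$ in \eqref{explicit}.
\end{proof}

\subsection{Densities that vanish on an open set}
If the data avoid an open set, they do not determine $\hat f$, and the first fit
may follow a different extension of $f$. The second inequality in \eqref{main}
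can then fail by an arbitrarily large factor.

\begin{proposition}\label{prop:hole}
Let $\rho$ vanish on a nonempty open set $U$, and let $A<\infty$,
$\E_x[|f|^2]>0$ and $\lambda>0$. For every $\Gamma>0$ there is a distribution
$p$, satisfying \eqref{initial} for some finite $C''$, such that
\[
\liminf_{K\to\infty}K\,\E[\Loss(\bar\omega)]\ge\Gamma
\qquad\text{whenever }\epsilon\to0\text{ and }q\to0 .
\]
\end{proposition}

For example, one can take $\hat f(\omega_n)=(1+|n|)^{-\ell}$, which has the
two-sided decay assumed in \cite{H}, and let $\rho$ be uniform on a small ball
around the origin.

\begin{proof}
By scaling $f$ and $\epsilon$ we may assume that $\E_x[|f|^2]=1$. Put
$\delta:=\lambda/(2\Gamma)$.

{\it Step 1. A lower bound for the loss.} Let
$c(\omega):=|\E_x[e^{\im\omega\cdot x}\overline{f(x)}]|\le1$. By the
Riemann--Lebesgue lemma, $c^2\le\delta$ outside a finite set $F\subset\Lambda$.
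Writing $1=\E_x[(f-\alpha)\overline f]+\E_x[\alpha\overline f]$ and using
Cauchy's inequality twice, we get
\[
1\le\E_x[|f-\alpha|^2]^{1/2}+\sum_k|\hat\alpha_k|c(\bar\omega_k)
\le\Loss(\bar\omega)^{1/2}
\Big(1+\lambda^{-1}\sum_kc(\bar\omega_k)^2\Big)^{1/2}.
\]
Jensen's inequality then gives
\[
\E[\Loss(\bar\omega)]\ge
\frac{\lambda}{\lambda+K\delta+\tilde K+K\,\E[\bar p(F)]}.
\]
Since $\tilde K/K\to0$, it suffices to find $p$ with
$\limsup_{K\to\infty}\E[\bar p(F)]\le\delta$.

{\it Step 2. The initial distribution.} A trigonometric polynomial that vanishes
on $U$ is zero. By duality, the linear map $\phi\mapsto\hat\phi|_F$ from
$C_c^\infty(U)$ to $\mathbb C^F$ is therefore onto. Choose $\phi$ such that
$g:=f-\phi$ has $\hat g=0$ on $F$. Then $g=f$ wherever $\rho>0$, and
$G:=\sum_n|\hat g(\omega_n)|\in(0,\infty)$. Let $B:=G\sqrt{2(1+\lambda)/\lambda}$,
choose $\gamma\in(0,\frac12]$ with $B\sqrt\gamma\le\delta$, and put
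\[
p:=(1-\gamma)\frac{|\hat g|}G+\gamma\frac{|\hat f|}A .
\]
Then \eqref{initial} holds with $C''=A/\gamma$, and $p(F)\le\gamma$. Replacing
$f$ by $g$ does not change \eqref{loss}, so Lemma~\ref{lem:mc} applied to $g$
gives $\E[\Loss(\nu)]\le\lambda B^2/K$. For every $I\subset\Lambda$, Cauchy's
inequality now yields
\begin{equation}\label{mass}
\E\Big[\sum_{\omega_n\in I}|\bar\beta_n|\Big]
\le\E\Big[\sum_k\mathbf 1_{\nu_k\in I}|\hat\beta_k|\Big]
\le\big(Kp(I)\big)^{1/2}\big(\E[\Loss(\nu)]/\lambda\big)^{1/2}
\le B\sqrt{p(I)}.
\end{equation}

{\it Step 3. The resampled distribution.} For every finite $I\subset\Lambda$,
the triangle inequality in $L^2(\rho)$ gives
\[
1\le\sqrt{\Loss(\nu)}+\sum_n|\bar\beta_n|
\le\sqrt{\Loss(\nu)}+T+\epsilon\,\#I+\sum_{\omega_n\notin I}|\bar\beta_n| .
\]
By \eqref{mass}, $\limsup_{K\to\infty}\E[(1-T)_+]\le B\sqrt{p(\Lambda\setminus I)}$.
As $I$ is arbitrary, $\E[(1-T)_+]\to0$. Finally,
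\[
\bar p(F)=T\bar p(F)+(1-T)\bar p(F)
\le\sum_{\omega_n\in F}|\bar\beta_n|+(1-T)_+ ,
\]
so \eqref{mass} gives
$\limsup_{K\to\infty}\E[\bar p(F)]\le B\sqrt\gamma\le\delta$.
\end{proof}

\end{document}
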